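# Fairness When Users Choose Their Aggregator: Stable Formation, Fees, and an Exact Efficiency Frontier for Affine Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-fair aggregator game has been studied with memberships and fairness parameters held fixed. We let both be chosen. Our market has $M\ge2$ aggregators, a convex price, and finitely many types of nonatomic users with strictly concave utilities, all of whom consume at the competitive price. Each aggregation is Pareto efficient for its members and makes no transfers.

We prove that a stable market exists for all continuous monotone allocation rules, and that fairer aggregators receive the poorer users. Our main result is that competition makes the allocation depend on how aggregators are paid. For per-kWh fees, subscriptions, fees with a minimum, and commissions on surplus, exactly one allocation is immune to poaching at the prevailing price.

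When aggregators choose α to maximize their share of fees, a per-kWh fee yields the $\alpha=0$ allocation in every pure equilibrium, provided surpluses there are not all equal. A subscription yields $\alpha=1/2$ for quadratic utilities of common curvature, provided no type can fill an aggregator. For affine prices, we find the exact worst-case welfare loss of guaranteeing each user a given fraction of an equal claim on the market. A per-kWh fee with a per-user minimum attains this bound. A common mandated $\alpha>0$ can lose almost all welfare.

## I. Introduction

Small users reach the wholesale electricity market through aggregators, which buy energy and divide it among their members. Li, Motoki and Zhang [1], [2] proposed that the division should maximize an α-fair function [3] of the members' surpluses, and they studied the resulting game between aggregators. They left open how aggregations form, whether they are stable, and how α should be set. They also asked whether an aggregator would ever depart from maximizing total surplus.

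These questions decide whether fair aggregation can work, because a user who is rationed for the benefit of others can join a rival. We address two problems: 1) which allocations survive when users choose aggregators and aggregators choose rules, and 2) how much fairness a market operator can then obtain, and at what cost.

Recent work on fairness in virtual power plants [4], [5] and on efficient aggregation contracts [6] concerns a single aggregator. In [7], consumers are assigned to competing retailers that set prices rather than allocation rules. In economics, it is well known that mobility limits redistribution [8], [9], that competing clubs and insurers select their members [10], [11], and that payments can be adjusted to correct selection [12]. Here all users pay the same price and there are no transfers. The only thing an aggregator can redistribute is the burden of holding that price down.

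### A. Summary of Results and Contributions

We measure a user's relief from this burden by a number that we call its *claim*. An aggregation is efficient exactly when its claims sum to one, whatever its size or rule. Under the assumptions of Section II, this gives four results.

1. **Formation.** A stable market exists for every profile of rules. A fairer aggregator has weakly poorer members and weakly less load (Theorem 1).
2. **Fees determine the allocation.** A stable market resists poaching at the prevailing price exactly when fee revenue per unit of claim is equalized across users. For the standard fees, one allocation has this property. The rule that produces it earns at least as much as every rival, whatever rules the rivals use (Theorem 2).
3. **The equilibrium α.** Competition for market share gives the $\alpha=0$ allocation under a per-kWh fee if surpluses there differ. It gives $\alpha=1/2$ under a subscription if users are quadratic with common curvature and types are small (Theorem 3).
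4. **The frontier.** For affine prices, we compute the exact worst-case cost of a guarantee on claims. A simple fee attains it, so an operator who dictates all memberships and efficient allocations has no better worst case (Theorem 4).

Several ingredients have precedents. The condition on claims is a Samuelson condition [13], with the low price as the public good. Its two simplest solutions correspond to Roemer's multiplicative and additive Kantian equilibria [14]. Relative payoffs in oligopoly go back at least to Schaffer [15]. Our welfare bound uses the linearization familiar from Cournot efficiency bounds [16], [17].

Section II gives the model. Section III studies its equilibria, Section IV derives the frontier, and Section V concludes.

### B. Limitations

Users are nonatomic, have known utilities, and must join an aggregator. Fees are set and paid by the operator and do not enter users' surpluses. There is one period and no network.

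We require purchases to be Pareto efficient for each aggregation. This includes all finite-payoff Nash equilibria of [1], and Lemma 2 gives conditions for the converse. We do not address the conjecture in [1] on uniqueness with fixed memberships.

Our poaching test uses absolute revenue but holds the price fixed. Our rule game accounts for all price effects but uses revenue shares. Shares and absolute revenue are equivalent for subscriptions. For per-kWh fees with absolute revenue and full price effects, we prove only the weaker Theorem 3(c).

## II. Problem Formulation and Preliminaries

There are finitely many user types. Type $i$ has mass $m_i>0$ and utility $U_i$, and $N=\sum_i m_i$. There are $M\ge2$ aggregators. If the total purchase is $Y$, the price is $p=P(Y)$ and its slope is $c=P'(Y)$.

Let $D_i(p)$ maximize $U_i(x)-px$ over $x\ge0$, and let $D=\sum_i m_iD_i$. The competitive price and load solve $\bar p=P(\bar Y)$ and $\bar Y=D(\bar p)$. The following assumption holds throughout.

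**Assumption 1.**

a) Each $U_i$ is continuously differentiable and strictly concave on $[0,\infty)$, with $U_i(0)=0$ and $U_i'(x)<P(0)$ for large $x$.

b) $P$ is continuously differentiable and convex, with $P'>0$.

c) $U_i'(0)>\bar p$ for every $i$.

A user who consumes $x$ has *surplus*, *wedge* and *claim*
$$s_i=U_i(x)-px,\qquad w_i=U_i'(x)-p,\qquad \theta_i=\frac{cx}{w_i}.$$
For $p\le\bar p$, both $s_i$ and $\theta_i$ increase strictly on $[0,D_i(p))$, and $\theta_i$ runs from $0$ to $\infty$.

### A. Allocation within an Aggregation

An *aggregation* consists of finitely many groups $g$, each with a type, a mass $\mu_g>0$ and a consumption $x_g\ge0$. It is *efficient* if, with all other purchases fixed, no change in its consumptions raises the surplus of one group without lowering that of another. The effect of the change on the price is included.

**Lemma 1.** (a) In an efficient aggregation, each group has $x_g=0$ or $w_g>0$. If all aggregations are efficient, then $p\le\bar p$.

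(b) If $p\le\bar p$, a nonempty aggregation is efficient if and only if all its wedges are positive and
$$\sum_g\mu_g\theta_g=1. \tag{1}$$

*Proof.* (a) Suppose $x_g>0$ and $w_g\le0$. Lowering $x_g$ raises $s_g$ at rate $-w_g+c\mu_gx_g>0$ and lowers the price for everyone else. This contradicts efficiency. If all aggregations are efficient, it follows that $Y\le D(p)$, and hence $p\le\bar p$.

(b) Suppose the aggregation is efficient. Its wedges are positive by (a) and Assumption 1(c). Some group consumes, since otherwise a small purchase would be an improvement. Let $\Theta=\sum_g\mu_g\theta_g$, and replace each $x_g$ by $x_g+t\theta_g$. At $t=0$,
$$\frac{ds_g}{dt}=w_g\theta_g-cx_g\Theta=cx_g(1-\Theta).$$
If $\Theta\ne1$, a small $t$ of the right sign helps every consuming group and leaves the others unchanged. Thus $\Theta=1$.

Conversely, assume positive wedges and (1). Suppose $\hat x$ is a Pareto improvement with price $p+\Delta$. Concavity gives
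$$0\le\hat s_g-s_g\le w_g(\hat x_g-x_g)-\Delta\hat x_g .$$
We claim that $w_g(\hat x_g-x_g)\ge\Delta x_g$, strictly if $\hat s_g>s_g$. This is immediate when $\Delta(\hat x_g-x_g)\ge0$. The case $\Delta>0>\hat x_g-x_g$ contradicts the display. In the case $\Delta<0<\hat x_g-x_g$, the claim holds strictly.

Multiplying by $\mu_g/w_g$ and summing gives $\hat Y-Y>\Delta/c$. This contradicts the convexity of $P$. ∎

We describe allocation rules in the parametric form of Young [18]. A *rule* gives an offer $X_i(\lambda,p)$ to each type at each rationing level $\lambda$. The offers are continuous on $[0,\infty]\times[P(0),\bar p]$ and nonincreasing in $\lambda$, with $X_i(0,p)=D_i(p)$ and $X_i(\infty,p)=0$.

An important class arises from continuous weights $f_i(x,p)>0$ that are nonincreasing in $x$ on $(0,D_i(p)]$. The *index* $f_iw_i$ then decreases strictly to zero. The associated rule offers the solution of $f_iw_i=\lambda$, or $0$ if there is none. The *α-fair rule*, for $0\le\alpha<\infty$, has $f_i=s_i^{-\alpha}$.

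### B. Choice of Aggregator

Let $m_{ij}\ge0$ be the mass of type $i$ in aggregator $j$, with $\sum_jm_{ij}=m_i$. Let $X_{ij}$ denote the offers of $j$.

**Definition 1.** A *stable market* consists of memberships, levels $\lambda_j$ and a price $p$ satisfying two conditions.

1. Users take the best offer: $m_{ij}>0$ only if $X_{ij}(\lambda_j,p)=x_i$, where $x_i=\max_kX_{ik}(\lambda_k,p)$. Also $p=P(\sum_im_ix_i)$.
2. Every nonempty aggregation is efficient. An empty aggregator has level $0$, since a lone nonatomic member would not move the price.

We call $x$ the *outcome*. By Lemma 1, $x_i<D_i(p)$ for all $i$, so no aggregator is empty and $0<\lambda_j<\infty$. Condition 2 is therefore equivalent to
$$w_i>0\ \text{ for all } i,\qquad \sum_im_{ij}\theta_i=1\ \text{ for all } j. \tag{2}$$
The load $y_j=\sum_im_{ij}x_i$ is then given by an average of wedges:
$$cy_j=\sum_im_{ij}\theta_iw_i. \tag{3}$$

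In the game of [1], memberships are fixed. Aggregator $j$ maximizes $\sum_im_{ij}s_i^{1-\alpha_j}/(1-\alpha_j)$, with logarithms when $\alpha_j=1$, subject to nonnegative consumptions and surpluses.

**Lemma 2.** (a) In a Nash equilibrium of that game with finite payoffs, each aggregation is efficient and follows its α-fair rule at some level.

(b) In a stable market, an α-fair aggregator plays a best response in that game in each of these cases:

- $\alpha=0$;
- $\alpha\ge1$ and every $U_i(x)/x$ is concave, as for quadratic utilities;
- $1/2\le\alpha<1$, every $U_i(x)/x$ is concave, and every $U_i'(0)\ge P(D(P(0)))$.

*Proof.* (a) The objective is strictly increasing in each surplus, which gives efficiency. By Lemma 1, all wedges are positive, so the surplus constraints are locally redundant. The rule is then the optimality condition for dividing a fixed purchase.

(b) Members satisfy $cs_l^{-\alpha}x_l=\lambda_j\theta_l$. By (2), the derivative of the objective in $x_i$ is
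$$m_{ij}\Big(s_i^{-\alpha}w_i-c\sum_lm_{lj}s_l^{-\alpha}x_l\Big)=m_{ij}\big(s_i^{-\alpha}w_i-\lambda_j\big).$$
So the first-order conditions hold. For $\alpha=0$, the objective is concave.

For $\alpha\ge1/2$, factor $s_i=x_i\,(U_i(x_i)/x_i-P(Y))$ as in [2, Theorem 3]. On the convex set where all factors are nonnegative, $\sqrt{s_i}$ is concave. The objective is a concave increasing function of these square roots, so it is concave there too.

A feasible point outside this set has some $x_i=0$ with $P(Y)>U_i'(0)$. For $\alpha\ge1$, its payoff is $-\infty$. For $\alpha<1$, a best response exists by compactness and is efficient. It therefore has $Y\le D(P(0))$ and lies in the set. ∎

We do not use the quasiconcavity theorem of [1]. Its proof identifies the derivative of the payoff with the multiplier $\lambda_j$, which omits the price term above.

### C. Game Between Aggregators

An aggregator receives a *fee* $r_i(x,p)$ for each member of type $i$. We assume that $r_i$ is continuous on $0\le x\le D_i(p)$, and that $r_i/x$ is positive and nonincreasing in $x>0$. Write $R_j=\sum_im_{ij}r_i(x_i,p)$ and $R=\sum_jR_j$.

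A fee is *standard* if it has one of two forms.

- A *tariff* is a convex nondecreasing function $r(x)$ common to all types, with $r(x)/x$ positive and nonincreasing. Examples are the per-kWh fee $x$, the subscription $1$, the two-part fee $\beta+x$, and the fee with a minimum $\max(\beta,x)$.
- A *commission* is a fixed fraction of the surplus $s_i$. This is the business model mentioned in [1].

The *matched rule* $X^r$ of a fee is the rule with weights $f_i=r_i/x$. An outcome is *matched* if
$$x_i=X^r_i(\lambda,p)\ \text{ for one common }\lambda,\qquad p=P\Big(\sum_im_ix_i\Big),\qquad \sum_im_i\theta_i=M.$$

We model competition in two ways. The first follows the poaching test of [11].

**Definition 2.** Aggregator $j$ *blocks* a stable market if it can assemble an aggregation from the population such that, at the prevailing $p$ and $c$:

- each recruit of type $i$ consumes an amount in $(x_i,D_i(p))$, and so is strictly better off;
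- the claims sum to one;
- the revenue exceeds $R_j$.

**Definition 3.** In the *rule game*, aggregators choose rules from a common menu. A stable market for these rules results, and $j$ receives $R_j/R$. If there are several stable markets, an arbitrary fixed selection is used. Our results hold for every selection.

## III. Equilibria of the Aggregator Market

We first settle formation.

**Theorem 1.** (a) Every profile of rules has a stable market.

(b) Suppose all rules are α-fair and $\alpha_j>\alpha_k$. In every stable market, each member of $j$ has a surplus and a wedge no larger than those of each member of $k$, and $y_j\le y_k$.

The main result identifies what survives competition.

**Theorem 2.** Fix a fee.

(a) A matched outcome exists. For a standard fee it is unique, and we denote it by $x^*$.

(b) A stable market, under any rules, is unblocked if and only if its outcome is matched.

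(c) In any stable market, an aggregator using the matched rule earns at least as much as each rival. It earns strictly more than $R/M$ unless the outcome is matched.

(d) If the menu contains the matched rule, its use by all aggregators is a Nash equilibrium of the rule game. If the menu contains all rules and the fee is standard, every pure equilibrium profile has a stable market with outcome $x^*$.

Part (d) identifies the outcome whenever the equilibrium rules have a unique stable outcome. For α-fair menus, parts (a) and (b) of the next theorem need no such condition. Stars denote values at $x^*$.

**Theorem 3.** Let the menu consist of the α-fair rules, $0\le\alpha<\infty$.

(a) *Per-kWh fee.* Suppose the surpluses at $x^*$ are not all equal. Then $(0,\dots,0)$ is an equilibrium, and every pure equilibrium has the outcome
$$x_i^*=D_i(p^*+\lambda^*),\qquad \lambda^*=c^*Y^*/M.$$
In equilibrium, an aggregator with $\alpha>0$ serves only users of the lowest surplus. If these users carry less than $1/M$ of the load, $(0,\dots,0)$ is the only pure equilibrium.

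(b) *Subscription.* Suppose $U_i(x)=b_ix-ax^2$ with distinct $b_i$, and $m_i<N/M$ for all $i$. Then $(\frac12,\dots,\frac12)$ is the unique pure equilibrium.

(c) *Per-kWh fee with absolute payoffs $R_j$.* In every pure equilibrium, $p\ge p^*$ and
$$s_i\le s_i^*+\lambda^*\big(D_i(p^*)-x_i^*\big)\quad\text{for all } i.$$
Fix the population and $P$, and suppose the $D_i$ are Lipschitz. Then the last term is $O(M^{-2})$, and $(0,\dots,0)$ is an equilibrium for all large $M$.

For example, let $M=2$ and $P(Y)=Y$, with unit masses of the types $9x-x^2/2$ and $15x-x^2/2$. A per-kWh fee gives $x^*=(0,6)$, which excludes the smaller users. A subscription gives $x^*=(1.5,4.5)$ at the same price.

### A. Proof of Theorem 1

(a) We use a fixed-point argument, as is usual for nonatomic games [19]. Choose $K>M/\min_im_i$. Consider memberships, a load $Y\in[0,\bar Y]$ and levels in $[0,\infty]^M$, where $[0,\infty]$ is identified with a compact interval. Put $p=P(Y)$.

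Let $\theta^K_{ij}$ be the claim of type $i$ at the offer of $j$, capped at $K$. This is a continuous function. Let $\Theta_j=\sum_im_{ij}\theta^K_{ij}$. Define a correspondence as follows.

- Each type is divided arbitrarily among its largest offers.
- The new load is $\min(\bar Y,\sum_{i,j}m_{ij}X_{ij})$.
- The new $\lambda_j$ is $\infty$ if $\Theta_j>1$, is $0$ if $\Theta_j<1$, and is arbitrary if $\Theta_j=1$.

The graph is closed and the values are nonempty and convex. Kakutani's theorem gives a fixed point.

At this point $\Theta_j\le1$, because $\lambda_j=\infty$ would give $\Theta_j=0$. Hence $\sum_im_i\max_j\theta^K_{ij}\le M$, and no cap is reached. Every offer to type $i$ is therefore below $D_i(p)$. So $\lambda_j>0$, which forces $\Theta_j=1$.

Finally, $Y=\bar Y$ is impossible, since total consumption would then be below $D(\bar p)=\bar Y$. Thus $Y=\sum_im_ix_i$, and (2) holds.

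(b) Since $\alpha_j>0$, aggregator $j$ offers every type a positive amount. The choice of the best offer then reads
$$w_i=\min_h\lambda_hs_i^{\alpha_h}, \tag{4}$$
with the minimum attained by every aggregator that contains type $i$. For $i$ in $j$ and $l$ in $k$, this gives
$$s_i^{\alpha_j-\alpha_k}\le\lambda_k/\lambda_j\le s_l^{\alpha_j-\alpha_k}.$$
So $s_i\le s_l$. Then $w_i\le w_l$ by (4), and $y_j\le y_k$ by (3). ∎

### B. Proof of Theorem 2(b) and (c)

Let $0<\lambda<\infty$ and $X^r_i(\lambda,p)\le x<D_i(p)$. Then
$$c\,r_i(x,p)\le\lambda\,\theta_i(x),\quad\text{with equality if and only if }x=X^r_i(\lambda,p). \tag{5}$$
For $x>0$, this follows from $cr_i=(f_iw_i)\theta_i$ and the strict monotonicity of the index. For $x=0$, the offer is zero, so $f_i$ is bounded near zero. Both sides of (5) then vanish. In particular, a matched outcome satisfies
$$cR=M\lambda. \tag{6}$$

*Part (c).* Let $k$ use the matched rule. Every type has $x_i\ge X^r_i(\lambda_k,p)$. Sum (5) over the members of any aggregator $j$ and use (2). This gives $cR_j\le\lambda_k$, with equality for $j=k$. If $R_k=R/M$, equality holds in (5) for every type, so the outcome is matched.

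*Part (b).* If the outcome is matched, then $cR_j=\lambda$ for all $j$. Every recruit of a blocking aggregation satisfies (5) strictly, so its revenue is below $\lambda/c$. Hence no aggregator blocks.

Now suppose the outcome is not matched. Let $\rho_i$ be the index $f_iw_i$ at $x_i$. When $x_i=0$, take the limit from the right, which may be infinite. Let $l$ minimize $\rho_l$ among consuming types. Some type $i$ has $\rho_i>\rho_l$, since otherwise the outcome would be matched at level $\rho_l$.

We may assume that some aggregator $j$ contains type $l$ but not all of type $i$. To see this, take $j$ containing $l$ and suppose it contains all of $i$. Choose a consuming type $h$ in another aggregator $k$. If $\rho_h>\rho_l$, replace $i$ by $h$. Otherwise $\rho_h=\rho_l$, and we replace $(j,l)$ by $(k,h)$.

Let $j$ recruit a small mass of outside users of type $i$, at a consumption slightly above $x_i$ where their index still exceeds $\rho_l$. Let it release users of type $l$ with the same total claim. Revenue per unit of claim equals the index divided by $c$, so revenue rises strictly.

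Next raise the consumption of all retained members slightly, and shrink all masses by a common factor to restore (1). By continuity, revenue still exceeds $R_j$. Thus $j$ blocks. ∎

### C. Proof of Theorem 2(a)

Apply Theorem 1(a) with every aggregator using the matched rule. By part (c), all revenues are equal and the outcome is matched. This proves existence.

For uniqueness, suppose $x\ne\hat x$ are matched, with $\hat Y\ge Y$. Then $\Delta=\hat p-p\ge0$ and $\hat c\ge c$. Say that type $i$ *rises* if $\hat x_i>x_i$ and *falls* if $\hat x_i<x_i$. At least one type rises.

*Case 1: tariffs.* Let $g(x)=x/r(x)$, extended continuously to zero. It is nonnegative and nondecreasing. A matched outcome satisfies $U_i'(x_i)\le p+\lambda g(x_i)$, with equality if $x_i>0$. Put
$$h(x)=\Delta+(\hat\lambda-\lambda)g(x).$$
If $i$ rises, then
$$\hat p+\hat\lambda g(x_i)\le U_i'(\hat x_i)<U_i'(x_i)\le p+\lambda g(x_i),$$
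so $h(x_i)<0$. If $i$ falls, the reverse chain gives $h(x_i)>0$.

Since some type rises, $\hat\lambda<\lambda$, and $h$ is nonincreasing. So every rising type has a larger $x_i$ than every falling type. Let $\gamma\ge0$ be the right derivative of $r$ at the smallest $x_i$ of a rising type. Convexity gives
$$r(\hat x_i)-r(x_i)\ge\gamma(\hat x_i-x_i)\quad\text{for all }i.$$
Hence $\hat R\ge R$. By (6), $\hat\lambda\ge\lambda$, a contradiction.

*Case 2: commissions.* Normalize the fee to $r_i=s_i$. Let $u_i=s_i/x_i$, with $u_i=w_i$ at zero consumption. Then $u_i\ge w_i$, and the index is $u_iw_i$. At consumption $\hat x_i$ and price $p$, the index equals
$$I_i=(\hat u_i+\Delta)(\hat w_i+\Delta).$$
A rising type has $I_i<\lambda$, and a falling type has $I_i>\lambda$.

Put $z=\sqrt{\hat\lambda}$. If $\hat x_i>0$, then $\hat u_i\hat w_i=z^2$, so $\hat w_i\le z\le\hat u_i$ and
$$I_i=z^2+\Delta^2+\Delta\big(\hat w_i+z^2/\hat w_i\big)\ge(z+\Delta)^2. \tag{7}$$
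Since some type rises, $\lambda>(z+\Delta)^2$. If $\hat x_i=0$, then $\hat u_i=\hat w_i\le z$, so $I_i<\lambda$ and the type does not fall.

The expression in (7) is nonincreasing in $\hat w_i$ on $(0,z]$. So every rising type has a larger $\hat w_i$ than every falling type. Together with $\hat Y\ge Y$, this gives $\sum_im_i\hat w_i(\hat x_i-x_i)\ge0$.

By concavity, $\hat s_i-s_i\ge\hat w_i(\hat x_i-x_i)-\Delta x_i$. Summing, and using $\hat R\ge z\hat Y$, we obtain
$$R\le\hat R+\Delta Y\le\hat R\,(1+\Delta/z).$$
By (6), $\lambda\le z^2+z\Delta$. This contradicts $\lambda>(z+\Delta)^2$. ∎

### D. Proof of Theorem 2(d)

If all rivals use the matched rule, part (c) limits an aggregator's share to $1/M$. This proves the first statement.

Now fix a pure equilibrium. Each aggregator can secure $1/M$, and shares sum to one. So each receives exactly $1/M$, and no deviation gives more. By part (c), a deviation to the matched rule produces $x^*$.

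Let $\lambda_k^*$ be the least level at which all offers of $k$ at price $p^*$ are at most $x^*$. Let $T_k$ be the set of types with $X_{ik}(\lambda^*_k,p^*)=x_i^*>0$. Consider any stable market with outcome $x^*$ in which $k$ keeps its rule. There $\lambda_k\ge\lambda_k^*$, so the consuming members of $k$ belong to $T_k$. We show that
$$\sum_{i\in\bigcup_{k\in S}T_k}m_i\theta_i^*\ge|S|\quad\text{for every set $S$ of aggregators}. \tag{8}$$

If $S$ omits an aggregator, let that aggregator deviate to the matched rule. Then (8) follows from (2).

For the full set, it suffices to show that every consuming type belongs to some $T_k$. Suppose type $l$ does not. Let $r^\epsilon$ be the fee obtained by multiplying $r_l$ by $1-\epsilon$, and let aggregator 1 deviate to the matched rule of $r^\epsilon$.

As $\epsilon\to0$, a subsequence of the selected stable markets converges. The bounds $\theta_i\le M/m_i$ and Assumption 1(c) keep the wedges away from zero, so (2) passes to the limit. The limit is a stable market in which aggregator 1 uses the matched rule of $r$ and has share at most $1/M$. Its outcome is therefore $x^*$.

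In this limit, every rival offers type $l$ strictly less than $x_l^*$. So for small $\epsilon$ in the subsequence, all of type $l$ joins aggregator 1 and consumes. Part (c), applied to $r^\epsilon$, gives
$$R_1>R_1^\epsilon\ge R_k^\epsilon=R_k\quad\text{for all }k\ne1.$$
This deviation earns more than $1/M$, a contradiction. Hence (8) holds.

Gale's theorem [20] states that demands in a bipartite network can be met if every set of demand nodes is adjacent to a total supply at least equal to its total demand. Give each aggregator demand $1$ and each consuming type supply $m_i\theta_i^*$, and join $k$ to $T_k$. By (8), a feasible flow $\pi_{ik}$ exists. It exhausts the supplies, since both totals equal $M$.

Set $m_{ik}=\pi_{ik}/\theta_i^*$, and place nonconsuming types anywhere. With the levels $\lambda_k^*$, this is a stable market with outcome $x^*$. ∎

### E. Proof of Theorem 3

(a) The matched rule is $\alpha=0$, so $(0,\dots,0)$ is an equilibrium. The formula for $x^*$ follows from (6). As above, all shares in a pure equilibrium equal $1/M$. If some aggregator uses $\alpha=0$, the outcome is $x^*$ by Theorem 2(c).

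Suppose instead that all parameters are positive. Let one aggregator deviate to a positive parameter below all of them. By Theorem 1(b), its members have the largest wedges. By (3), its share exceeds $1/M$ unless all wedges are equal. Equal wedges mean that the outcome is $x^*$. They also imply equal surpluses, because the right side of (4) is strictly increasing in $s_i$. This contradicts the hypothesis.

Finally, let $\alpha_k>0$ in an equilibrium. All types then consume and have wedge $\lambda^*$. By (4), $\lambda^*\le\lambda_ks_i^{\alpha_k}$, with equality for members of $k$. So these members have the lowest surplus. They carry exactly $1/M$ of the load, which gives the last statement.

(b) Put $z=x/w_i$. Then $w_i=(b_i-p)/(1+2az)$ and $s_i=w_i^2(z+az^2)$. The α-fair index is therefore
$$w_i^{1-2\alpha}(z+az^2)^{-\alpha}. \tag{9}$$
For $\alpha=1/2$, it is a decreasing function of $z$ alone. So is the subscription index $1/z$. The two rules thus agree up to a relabeling of levels, and $(\frac12,\dots,\frac12)$ is an equilibrium.

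Take any pure equilibrium and any aggregator $k$. If a rival deviates to $1/2$, the outcome must be $x^*$. There all claims equal $M/N$, so $k$ has mass $N/M$ and contains at least two types. These types have the same $z$, different wedges, and the same index (9). This forces $\alpha_k=1/2$.

(c) Suppose $k$ uses $\alpha=0$. Then $\lambda_k=cy_k$ by (3). Theorem 2(c) and the users' choice of the best offer give
$$D(p+\lambda_k)\le Y\le My_k.$$
If $y_k<Y^*/M$, then $Y<Y^*$ and $p+\lambda_k<p^*+\lambda^*$. This gives $Y\ge D(p^*+\lambda^*)=Y^*$, a contradiction.

So every aggregator can secure $Y^*/M$, and every pure equilibrium has $p\ge p^*$. By concavity,
$$s_i\le\max_x\,\big(U_i(x)-p^*x\big)\le s_i^*+\lambda^*\big(D_i(p^*)-x_i^*\big).$$
If the $D_i$ are $\ell$-Lipschitz, the last term is at most $\ell(\lambda^*)^2=O(M^{-2})$.

Now let all rivals of aggregator 1 use $\alpha=0$. They have a common load $y_0\ge y_1$ and a common level $\lambda_0=cy_0\le P'(\bar Y)\bar Y/(M-1)$. Every type has $w_i\le\lambda_0$ and $x_i\ge D_i(\bar p+\lambda_0)$. So for large $M$, whatever rule aggregator 1 uses, $(M-1)x_i/w_i\ge\ell$ for all $i$. By (2),
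$$Y-D(p+\lambda_0)\le\ell\sum_im_{i1}(\lambda_0-w_i)\le(M-1)\sum_im_{i1}\frac{x_i}{w_i}(\lambda_0-w_i)=(M-1)(y_0-y_1).$$
Hence $My_1\le D(p+\lambda_0)$. If $y_1>Y^*/M$, then $p+\lambda_0>p^*+\lambda^*$, which gives $My_1\le Y^*$, a contradiction. So no deviation is profitable. ∎

## IV. Fairness and Efficiency under Competition

Theorem 2 turns the choice of fairness into the choice of a fee. For example, when $0\le\alpha\le1$, the fee $xs_i^{-\alpha}$ has the α-fair rule as its matched rule. We now find an optimal fee for a guarantee that applies to each user.

An *arrangement* is any division of the users into at most $M$ efficient aggregations. It need not be stable or follow any rule. By Lemma 1, its claims total at most $M$.

**Definition 4.** For $0\le\sigma\le1$, an arrangement is *σ-fair* if every user has a claim of at least $\sigma M/N$.

An efficient aggregation of identical, equally treated users of mass $\mu$ gives each the claim $1/\mu$. So σ-fairness says that, at the prevailing price, everyone does at least as well as among a mass $N/(\sigma M)$ of its own copies. This is a version of Moulin's identical-preferences bound [21].

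Let $W$ be total utility minus the generation cost $\int_0^YP$. Let $\bar W$ be its maximum, and call $1-W/\bar W$ the *loss*. Put $A=(1-\sigma)M$ and $B=\sigma M$, and define
$$L(M,\sigma)=\frac{2+B}{2(1+A)^2+B(1+2A)}.$$

**Theorem 4.** Fix $M\ge2$ and $\sigma\in[0,1]$, and consider markets with an affine price.

(a) In every such market there is a $\beta\ge0$ for which the matched outcome of the fee $\max(\beta,x)$ is σ-fair and has loss at most $L(M,\sigma)$.

(b) For every $\delta>0$, there is a market with two types in which every σ-fair arrangement has loss at least $L(M,\sigma)-\delta$.

(c) For every $\alpha>0$ and $\delta>0$, there is a market with two quadratic types in which every stable market of $M$ aggregators with this common α has loss at least $1-\delta$.

The table gives values of $L$. At $\sigma=0$ it is the symmetric Cournot loss $1/(M+1)^2$.

| | $\sigma=0$ | $\sigma=1/4$ | $\sigma=1/2$ | $\sigma=3/4$ | $\sigma=1$ |
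|---|---|---|---|---|---|
| $M=2$ | 11.1% | 17.2% | 27.3% | 46.7% | 100% |
| $M=5$ | 2.8% | 5.8% | 11.4% | 24.7% | 100% |
| $M=10$ | 0.8% | 2.4% | 5.5% | 13.7% | 100% |

The proofs use the function
$$F(t)=\frac{1+2Bt(1-t)}{(1+A+Bt)^2},\qquad 0\le t\le1.$$
Its derivative has the sign of $B\,[A-t(2+2A+B)]$. So it is maximized at $t^*=A/(2+2A+B)$, and substitution gives $F(t^*)=L(M,\sigma)$.

### A. Proof of Theorem 4(a)

By (5) and (6), the matched outcome has $\theta_i=M\max(\beta,x_i)/R$. It is therefore $\sigma(\beta)$-fair, where $\sigma(\beta)=\beta N/R$.

With $p=P(Y)$ and $\lambda=cR/M$, this outcome is characterized by
$$0\le x_i\le D_i(p),\qquad w_i\max(\beta,x_i)=\lambda x_i,\qquad w_i\le\lambda .$$
These conditions are closed in $(\beta,x)$, and their solution is bounded and unique. So $\sigma(\beta)$ is continuous. It equals $0$ at $\beta=0$, and equals $1$ when $\beta\ge\max_iD_i(P(0))$. Choose $\beta$ with $\sigma(\beta)=\sigma$.

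A consuming user with $w_i<\lambda$ has $x_i<\beta$, so its claim is exactly $B/N$. Such users have total claim at most $B$. We can therefore split the total claim $M$ into two parts. On a part of size $A$, the wedge is $\lambda$. On a part of size $B$, the average wedge is $t\lambda$ for some $t\in[0,1]$.

Let $Q=\sum_im_iw_ix_i$. From $cx_i=\theta_iw_i$ and Jensen's inequality,
$$cY=\lambda(A+Bt),\qquad cQ\ge\lambda^2(A+Bt^2).$$
Since $s_i\ge w_ix_i$, we have $W=\sum_im_is_i+cY^2/2\ge Q+cY^2/2$. Concavity of the utilities and $w_i\le\lambda$ give
$$\bar W-W\le\lambda\bar Y-Q-\frac c2(\bar Y-Y)^2\le\lambda Y+\frac{\lambda^2}{2c}-Q.$$
Combining these bounds,
$$\frac{W}{\bar W}\ge\frac{2cQ+c^2Y^2}{(cY+\lambda)^2}\ge\frac{2A+2Bt^2+(A+Bt)^2}{(1+A+Bt)^2}=1-F(t)\ge1-L(M,\sigma).\qquad∎$$

### B. Proof of Theorem 4(b)

Let $P(Y)=Y$ and $t=t^*\le1/2$. Put $b_1=t+A+Bt$ and $b_2=1+A+Bt$. Give type 1 mass $1$ and type 2 a small mass $\epsilon$, and let
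$$U_2(x)=b_2x-\epsilon^2x^2/b_2^2.$$
Choose $U_1$ satisfying Assumption 1(a), with
$$U_1'(0)>b_2,\qquad U_1'\ge b_1\text{ on }[0,Mb_2],\qquad U_1(x)\le b_1x+\epsilon .$$
It suffices to let $U_1'$ drop quickly to just above $b_1$, decrease slowly until $Mb_2$, and later become negative.

We have $D(b_2)\le2\epsilon<b_2$, so $\bar p<b_2$ and Assumption 1(c) holds. Giving a load $b_2$ to type 2 yields welfare $b_2^2/2-\epsilon$, and no allocation yields more than $b_2^2/2+\epsilon$. Thus $\bar W=b_2^2/2+O(\epsilon)$.

Take any σ-fair arrangement. Let $Y_1$ and $Y_2$ be the loads of the two types, and write $Y=A+Bt+d$. Since $0\le Y<b_2$, the number $d$ is bounded. Put $B_\epsilon=B/(1+\epsilon)$.

Each user of type 1 has claim at least $B_\epsilon$. It either has wedge at least $t-d$ or consumes more than $Mb_2$. In both cases it consumes at least $B_\epsilon(t-d)$.

Type 2 has total claim at most $M-B_\epsilon$ and wedges at most $1-d$. So $Y_2\le(M-B_\epsilon)(1-d)$. Together these bounds give
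$$Y_1\ge Bt+\max\{-Bd,\,(1+A)d\}-O(\epsilon).$$
Also $W\le b_2Y-(1-t)Y_1-Y^2/2+\epsilon$. Hence
$$\bar W-W\ge\tfrac12(1-d)^2+(1-t)Y_1-O(\epsilon)\ge\tfrac12+Bt(1-t)-O(\epsilon).$$
The last step is immediate for $d\le0$. For $d>0$ it uses $(1-t)(1+A)\ge1$, which holds because $t^*\le A/(1+A)$. Dividing by $\bar W$ shows that the loss is at least $F(t^*)-O(\epsilon)$. ∎

### C. Proof of Theorem 4(c)

Let $P(Y)=Y$ and fix $0<\eta\le1$. Give mass $1$ to $U_1(x)=x-x^2/\eta$ and mass $\epsilon$ to $U_2(x)=x-\epsilon x^2$. Then $\bar p=(1+\eta)/(3+\eta)\le1/2$, so Assumption 1 holds. Serving type 2 alone shows that $\bar W\ge1/6$.

In a stable market $\theta_1\le M$, so $x_1\le Mw_1$. Since $w_1=1-p-2x_1/\eta$, we get $w_1\ge1/(2+4M/\eta)$. By (4), $w_2/w_1=(s_2/s_1)^\alpha$. As $w_2\le1$ and $s_1\le\eta/4$, the surplus $s_2$ is bounded independently of $\epsilon$.

Since $x_2<D_2(p)$, we have $s_2\ge x_2(1-p)/2\ge x_2/4$. So $x_2$ is bounded too, and $W\le\eta/4+\epsilon x_2$. Choosing first $\eta$ and then $\epsilon$ small makes $W/\bar W\le\delta$. ∎

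## V. Conclusion and Future Work

Under Assumption 1, every efficient aggregation has one unit of claims to distribute, and competition directs those claims to the users who bring the most revenue. For the standard fees, this leaves exactly one unblocked allocation. A per-kWh fee selects the $\alpha=0$ allocation, and a subscription equalizes claims. For affine prices, a per-kWh fee with a per-user minimum delivers any intermediate guarantee at the smallest possible worst-case loss.

Open problems include exact stability with finitely many users, the frontier for general convex prices, and markets with several periods or network constraints. It also remains to characterize the equilibria of the rule game exactly when aggregators maximize absolute per-kWh revenue.
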